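# THE COST OF A SPARSE TRUST REGION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the cost of a nearly optimal trust region step when the Hessian has a prescribed connected sparsity pattern. They hold for all deterministic or randomized algorithms that use exact rational operations and comparisons, with cost measured in the worst case over all positive definite data, however ill conditioned. They also hold for the solution of one positive definite linear system. The seven-point pattern on a cubic grid with $n$ unknowns requires at least $cn\log n$ operations; this bound rests on no conjecture. For each planar pattern, and more generally each pattern that excludes a fixed minor, no algorithm saves more than a factor $n^{o(1)}$ over one sparse block Cholesky factorization carried out with fast matrix multiplication. In particular, the five-point pattern on a square grid requires $cn^{\omega/2}$ operations, where $\omega$ is the exponent of matrix multiplication.

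**Key words.** trust region, sparse Cholesky factorization, nested dissection, arithmetic complexity, lower bounds

## 1. Introduction.

Each iteration of a trust region method calls for an approximate solution of

$$\min\{\psi(w):\|w\|\le\Delta\},\qquad \psi(w)\equiv g^Tw+\tfrac12w^TBw, \tag{1.1}$$

where $B$ is symmetric of order $n$. Moré and Sorensen [1983] showed that Newton's method keeps its second order convergence properties if the step has length $O(\Delta)$ and achieves a fixed fraction of the optimal value $\psi^*$. Their algorithm factors $B+\lambda I$ for a sequence of values of $\lambda$ and returns a step $s$ with

$$\psi(s)\le\beta\psi^*+\sigma, \tag{1.2}$$

where $\beta>0$ and $\sigma\ge0$ do not depend on the data. They recommended the Cholesky factorization for sparse $B$, and closed by asking for a large scale method that dispenses with linear systems. Our concern is whether any method can guarantee (1.2) for less than the price of one sparse factorization.

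Steihaug [1983], Gould, Lucidi, Roma, and Toint [1999], and Hazan and Koren [2016] have developed methods that only multiply $B$ by vectors. The limits of such methods are described by Carmon and Duchi [2018] and, for linear systems, by Braverman, Hazan, Simchowitz, and Woodworth [2020] and Dereziński, Epperly, and Meyer [2026]. These results do not apply to an algorithm that inspects the entries of $B$, as an algebraic preconditioner does. George [1973], Hoffman, Martin, and Rose [1973], and Lipton, Rose, and Tarjan [1979] obtained sharp bounds for grids, but only among elimination orderings. The bounds of Demmel [2013] concern a restricted model of arithmetic, while Kyng and Zhang [2017] and Bafna and Vyas [2021] prove hardness relative to other problems of linear algebra. We know of no earlier bound for sparse linear systems that is valid for all rational algorithms and superlinear in the number of nonzeros.

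We consider arbitrary algorithms built from exact rational operations, comparisons, and random numbers, and we take the worst case cost $L$ over all positive definite $B$ with a given graph $G$. Square roots are not among the operations, and no bound is placed on the condition number. In this setting we prove that if $G$ is the cubic grid with $n$ vertices, then any algorithm that guarantees (1.2) has

$$L\ge cn\log n. \tag{1.3}$$

Thus there is no linear time method for seven-point matrices.

For many other patterns we determine the cost of (1.2) almost exactly. Define

$$\Gamma_\tau(G)=\max\sum_it_i^\tau, \tag{1.4}$$

where the maximum is over collections of vertex-disjoint subgraphs of $G$, the $i$th of which has the $t_i\times t_i$ grid or the complete graph on $t_i$ vertices as a minor. Let $\omega\ge2$ be the exponent of matrix multiplication; a recent preprint (OpenAI [2026]) gives $\omega\le9/4$. We prove that

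$$L\ge c\,\Gamma_\omega(G) \tag{1.5}$$

for every connected $G$. If $G$ is planar, or excludes any fixed minor, then one block Cholesky factorization attains (1.5) up to a factor $n^{o(1)}$. This comparison holds for each pattern individually.

Our proofs build on work in algebraic complexity. Bürgisser, Karpinski, and Lickteig [1991] showed that several problems of dense linear algebra are as hard as matrix multiplication, and Chen [2026] proved this for the deterministic verification of a real matrix product. Lickteig [1990] and Bürgisser [2004] related decision problems to approximate complexity. The closest result is that of Andrews [2022], who proved that every nonzero multiple of the dense determinant is as hard as matrix multiplication. The dense case of (1.5) follows from his theorem and the reductions of Section 2, and we do not claim it as new. Our main tool is the fact that a multiple of a sparse determinant also reveals entire Schur complements, and these may be far more complicated than a matrix product.

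Section 2 reduces the problem to multiples of the determinant, and Section 3 recovers the Schur complements. We prove (1.5) and the matching upper bound in Section 4, and (1.3) in Section 5.

## 2. Structure of the problem.

A symmetric matrix has *pattern* $G$ if $b_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. An *algorithm* for $G$ is a finite tree whose inputs are the free entries of $B$, the vector $g$, the radius $\Delta$, and a real random vector $\xi$ with a fixed distribution. Each interior node applies one of $+,-,\times,/$ to inputs, real constants, or earlier results, or else branches on the sign of one of these numbers. Each leaf names $n$ such numbers as the components of $s$.

The *cost* is $n$, for the output, plus the largest number of arithmetic operations on a path. The tree may depend on $G$ in any way, so symbolic work is free. An iterative method yields such a tree when it is stopped after a given number of operations.

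We speak of a *step algorithm* if there are constants $\beta>0$, $\sigma\ge0$, and $\gamma>0$ with the following property. For every positive definite $B$ with pattern $G$, every $g$, and every $\Delta>0$, the algorithm avoids division by zero and satisfies (1.2) with probability at least $\gamma$.

This requirement is deliberately weak. The constants may depend on $G$, nothing is asked for indefinite $B$, and $\|s\|$ is not restricted. Hence an exact solver for $Bs=-g$ is a step algorithm. So is one cycle of any iteration that always reduces the energy norm of the error by a fixed factor less than one.

A polynomial map has *length* at most $\nu$ if it can be evaluated with $\nu$ multiplications and no divisions, where additions and multiplications by constants are free. Its degree is then at most $2^\nu$, so we can take limits of such maps coefficient by coefficient. For a nonzero real polynomial $F$, let $\mu(F)$ be the least $\nu$ such that some nonzero polynomial multiple of $F$ is a limit of real polynomials of length at most $\nu$. We write $\det_G$ for the determinant as a polynomial in the free entries of the pattern $G$, and set $\mu(G)=\mu(\det_G)$.

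LEMMA(2.1). *If $G$ is connected and has a step algorithm of cost $L$ then $\mu(G)\le3L$.*

*Proof.* We may assume $n\ge2$. Let us first show that $\det_G$ is irreducible. It has degree one in each diagonal entry, so in a product of two factors each diagonal entry occurs in exactly one factor. A factor with no diagonal entry divides the coefficient of $b_{11}\cdots b_{nn}$ and is therefore constant. If both factors contain diagonal entries, then some edge $ij$ has $b_{ii}$ in one factor and $b_{jj}$ in the other. Setting the remaining entries equal to those of the identity would then factor $b_{ii}b_{jj}-b_{ij}^2$, which is impossible.

Let $x$ consist of the free entries other than $b_{nn}$, and write

$$B(x,\theta)=\begin{bmatrix}B'&b\\ b^T&b^TB'^{-1}b+\theta\end{bmatrix}.$$

Restrict $x$ to a bounded open set on which $B'$ is positive definite. A polynomial that vanishes at $B(x,0)$ for a set of $x$ of positive measure does so for all $x$. Since $\det_G$ is irreducible and linear in $b_{nn}$, Gauss's lemma shows that such a polynomial is a multiple of $\det_G$.

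Run the algorithm on $B(x,1/j)$, $g=e_n$, and $\Delta=l$, where $j$ and $l$ are positive integers. Note that $\psi^*=-j/2$ once $l$ is large. Call $j$ *good* if the run succeeds for infinitely many $l$. Two applications of Fatou's lemma show that, for each $x$, there are infinitely many good $j$ with probability at least $\gamma$. By Fubini's theorem we can fix $\xi$ so that this happens for all $x$ in a set $\Omega$ of positive measure. The tree is finite, so after shrinking $\Omega$ this remains true if we count only the runs that end at one particular leaf.

Along the path to this leaf, carry a numerator and a denominator for each result. This takes at most three multiplications per operation and gives

$$s_i=N_i(B,\Delta)/D_i(B,\Delta),$$

where $D_i$ has length at most $3L$ and is nonzero on the runs being counted. Let $D_i^0(B)$ be the coefficient of the highest power $\Delta^{a_i}$ in $D_i$, and let $N_i^0(B)$ be the coefficient of the same power in $N_i$. Then $D_i^0$ is the limit of $\Delta^{-a_i}D_i(\cdot,\Delta)$, so it suffices to prove that $\det_G$ divides some $D_i^0$.

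If not, choose $x\in\Omega$ so that no $D_i^0$ vanishes at $B(x,0)$, and let $j$ be large and good. The successful outputs for this $j$ satisfy $\psi(s)\le\sigma$ and are thus bounded. Being rational in $\Delta$, they converge to the vector $s^{(j)}$ with components $N_i^0/D_i^0$ evaluated at $B(x,1/j)$. Now (1.2) gives

$$\psi(s^{(j)})\le-\tfrac12\beta j+\sigma.$$

This is impossible, because $s^{(j)}$ and $B(x,1/j)$ remain bounded as $j\to\infty$. ■

The advantage of $\mu$ is that it behaves well under substitutions, including those that leave the positive definite cone. The next argument is standard in the study of approximate complexity.

LEMMA(2.2). *Let $A_\epsilon(x)$ be affine in $x$, with coefficients that are Laurent polynomials in $\epsilon$. If the lowest order coefficient of $F(A_\epsilon(x))$ in $\epsilon$ is $F_0(x)\neq0$, then $\mu(F_0)\le\mu(F)$.*

*Proof.* Let $P=FQ$ be a multiple that attains $\mu(F)$, and choose a point $z$ at which the leading form of $Q$ is nonzero. Then $Q(A_\epsilon(x)+\theta z)$ is a nonzero polynomial in $\theta$, so it is nonzero at $\theta=\epsilon^e$ for all large integers $e$. For large $e$ this perturbation does not alter the lowest order term of $F(A_\epsilon(x))$. Hence the lowest order coefficient of $P(A_\epsilon(x)+\epsilon^ez)$ is a nonzero multiple of $F_0$. It is obtained from $P$ by affine substitution, scaling, and passage to a limit, and these operations preserve the closure of the set of polynomials of a given length. ■

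Recall that $H$ is a *minor* of $G$ if $G$ has disjoint connected vertex sets $V_u$, one for each vertex $u$ of $H$, with an edge between $V_u$ and $V_v$ whenever $uv$ is an edge of $H$.

LEMMA(2.3). *If $H$ is a minor of $G$ then $\mu(H)\le\mu(G)$.*

*Proof.* Let the columns of $N$ be the indicator vectors of the sets $V_u$. Let $K$ be the direct sum of the Laplacians of the subgraphs induced on these sets and of the identity on the unused vertices. Then $K$ has pattern $G$, is positive semidefinite, and has the range of $N$ as its null space.

Given $X$ with pattern $H$, place $x_{uu}$ at one vertex of $V_u$ and $x_{uv}$ on one edge between $V_u$ and $V_v$. The resulting matrix $B$ satisfies $N^TBN=X$. Expansion in an eigenbasis of $K$ gives

$$\det(\epsilon^{-1}K+B)=\epsilon^{-\operatorname{rank}K}\,(c\det X+O(\epsilon))$$

with $c>0$, and Lemma (2.2) applies. ■

Note that $H$ need not be connected. This is what allows us to add the contributions from different parts of $G$.

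## 3. The Schur complement.

Let $\mathcal Z$ be the space of symmetric block diagonal matrices with prescribed block sizes, and let $C(y)$ be a real polynomial map from $m$ variables into $\mathcal Z$. We think of $Z-C(y)$ as a Schur complement of a sparse matrix with entries $y$ and $Z$. Throughout this section

$$\mu=\mu\big(\det(Z-C(y))\big),$$

and $y$ and $Z$ may take complex values.

We show that the whole graph of $C$ is approximately defined by equations of length $3\mu$. Bürgisser [2004] used a perturbed implicit equation to recover one function from a multiple of its defining polynomial. Here a barrier argument in the semidefinite cone supplies an equation for every entry of $C$ at once.

LEMMA(3.1). *There is a nonzero polynomial $h(y)$ with the following property. Any finite set of points at which $h\ne0$ has a complex neighborhood $\mathcal N$, holomorphic maps $Z_j$ on $\mathcal N$ that converge uniformly to $C$, and polynomial maps $F_j(y,Z)$ into $\mathcal Z$ of length at most $3\mu$, such that*

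$$F_j(y,Z_j(y))=0,\qquad y\in\mathcal N,$$

*and $\partial F_j/\partial Z$ is nonsingular at these solutions.*

*Proof.* Let $P$ be a nonzero multiple of $\det(Z-C(y))$ that is a limit of polynomials of length at most $\mu$. For $E\in\mathcal Z$ write

$$P(y,C(y)+\epsilon E)=\epsilon^a\big(R(y,E)+O(\epsilon)\big),\qquad R\ne0.$$

Then $\det E$ divides $R$. Choose a real $y_0$ with $R(y_0,\cdot)\ne0$. For positive definite $W\in\mathcal Z$, consider

$$|R(y_0,E)|\exp(-\operatorname{tr}WE)$$

on the cone of positive semidefinite $E\in\mathcal Z$. This function vanishes on the boundary and tends to zero at infinity, so it has a positive maximum in the interior. At the maximizer $\nabla_ER/R=W$.

Thus the range of $\nabla_ER/R$ at $y_0$ contains an open set, and Sard's theorem shows that the rational map

$$(y,E)\mapsto(y,\nabla_ER/R)$$

has a regular point. The image of its complex regular points with $R\ne0$ is constructible and has an interior point, so it contains a nonempty Zariski open set. We can therefore fix $W$ and $h\ne0$ so that, whenever $h(y)\ne0$, the equation

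$$\nabla_ER(y,E)-R(y,E)W=0 \tag{3.2}$$

has a solution $E$ at which its Jacobian with respect to $E$ is nonsingular.

Take $\epsilon_j=1/j$, and choose $P_j$ of length at most $\mu$ so close to $P$ that

$$R_j(y,E)\equiv\epsilon_j^{-a}P_j(y,C(y)+\epsilon_jE)$$

converges to $R$. These polynomials have bounded degree, so the implicit function theorem applies with their coefficients as parameters. For large $j$, equation (3.2) with $R_j$ in place of $R$ therefore has regular, holomorphic, uniformly bounded solutions $E_j(y)$ on a fixed neighborhood of the given points. Set

$$Z_j=C+\epsilon_jE_j,\qquad F_j=\epsilon_j\nabla_ZP_j-P_jW.$$

Since $F_j(y,C(y)+\epsilon_jE)=\epsilon_j^a(\nabla_ER_j-R_jW)$, only the length of $F_j$ remains to be checked. Baur and Strassen [1983] proved that a polynomial of length $\mu$ and all its first partial derivatives have joint length at most $3\mu$. ■

We draw two consequences. The first uses the asymptotic sum inequality of Schönhage [1981]: if the direct sum of $p$ square matrix products of orders $q_i$ is a limit of complex bilinear maps of rank at most $r$, where $r>p$, then $\sum q_i^\omega\le r$. See Chapters 15 and 20 of Bürgisser, Clausen, and Shokrollahi [1997] for this form of the result and for the fact that $\omega$ is the same over the real and complex fields.

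LEMMA(3.3). *Let $y$ consist of square matrices $U_i,V_i$ of order $q_i$ for $1\le i\le p$, and let the $i$th block of $C(y)$ be $[U_i\ V_i]^T[U_i\ V_i]$. Then*

$$\sum_iq_i^\omega\le6\mu+p+1.$$

*Proof.* Apply Lemma (3.1) at one point $y$, and expand the program for $F_j$ about $(y,Z_j(y))$. Each multiplication determines a product of two linear forms, namely the linear parts of its operands. By induction, the quadratic part of every result is a linear combination of these $3\mu$ products.

Let superscripts denote homogeneous parts of Taylor expansions. The identity $F_j(y+d,Z_j(y+d))=0$ gives

$$Z_j^{(2)}(d)=-(\partial F_j/\partial Z)^{-1}F_j^{(2)}\big(d,Z_j^{(1)}(d)\big).$$

Hence all entries of $Z_j^{(2)}$ lie in the span of $3\mu$ products of linear forms in $d$. The part of $Z_j^{(2)}$ that is bilinear in the $U$ and $V$ components of $d$ thus has rank at most $6\mu$. By Cauchy's estimates $Z_j^{(2)}$ converges to $C$, whose off-diagonal blocks are the products $U_i^TV_i$. The asymptotic sum inequality completes the proof. ■

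The second consequence is a version of the degree bound of Strassen [1973]. It does not involve $\omega$.

LEMMA(3.4). *Let $\Lambda(y,Z)$ be a linear map with $m$ components. If $\Lambda(y,C(y))=\lambda$ has $D$ complex solutions with nonsingular Jacobian, then $D\le2^{3\mu}$.*

*Proof.* Near each solution the map $y\mapsto\Lambda(y,C(y))$ is invertible, so after a small change in $\lambda$ we have $h\ne0$ at all $D$ solutions. Apply Lemma (3.1) at these points. For large $j$ the equation $\Lambda(y,Z_j(y))=\lambda$ still has $D$ regular solutions, and each gives an isolated solution of

$$F_j(y,Z)=0,\qquad\Lambda(y,Z)=\lambda.$$

Introduce a new unknown for each multiplication in $F_j$. The system then consists of at most $3\mu$ quadratic equations together with linear equations. By Bézout's inequality it has at most $2^{3\mu}$ isolated solutions. ■

## 4. Optimality of sparse elimination.

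To apply Lemma (3.3) to a planar pattern we need to fit a dense matrix of order $t$ into a grid of side $O(t)$.

LEMMA(4.1). *There is an affine map from symmetric matrices $X$ of order $t$ to matrices $B$ with the pattern of the $t\times(5t+1)$ grid such that $\det B=\pm\det X$.*

*Proof.* Let $B$ be block tridiagonal, with symmetric tridiagonal blocks $T_1,\dots,T_l$ on the diagonal and blocks $-I$ next to them. Define

$$Y_0=0,\qquad Y_1=I,\qquad Y_{j+1}=T_jY_j-Y_{j-1}.$$

For generic $T_j$ the block pivots of $B$ are $Y_{j+1}Y_j^{-1}$, and thus $\det B=\det Y_{l+1}$ identically. Each step of the recurrence multiplies the pair $(Y_j,Y_{j-1})$ by $J(T_j)$, where

$$J(T)=\begin{bmatrix}T&-I\\ I&0\end{bmatrix}.$$

If $S^2=I$ then $J(S)^3=-\operatorname{diag}(S,S)$, and hence

$$J(S)^3J(0)J(A)=\begin{bmatrix}S&0\\0&S\end{bmatrix}\begin{bmatrix}I&0\\-A&I\end{bmatrix}. \tag{4.2}$$

Let $S_i$ exchange positions $j$ and $j+1$ for all $j<t$ of the same parity as $i$. This permutation matrix is symmetric and tridiagonal. Use the five blocks $A_i,0,S_i,S_i,S_i$ for $i=1,\dots,t$, followed by one zero block. With $\Pi_i=S_i\cdots S_1$ and $\Pi_0=I$, repeated use of (4.2) gives

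$$Y_{l+1}=\Pi_t\sum_{i=1}^t\Pi_{i-1}^TA_i\Pi_{i-1}.$$

The exchanges $S_1,\dots,S_t$ are those made by the odd-even transposition sort on a reversed list (Knuth [1998, §5.3.4]). Every two indices therefore occupy adjacent positions before some round $i$. Place the corresponding entry of $X$ in that $A_i$, and place the diagonal of $X$ in $A_1$. The sum then equals $X$. ■

THEOREM(4.3). *There is an absolute constant $c>0$ such that every step algorithm for a connected pattern $G$ has cost at least $c\,\Gamma_\omega(G)$.*

*Proof.* Let $L$ be the cost, and take a collection that attains $\Gamma_\omega(G)$. It has at most $n$ members, so those with $t_i\le15$ contribute at most $15^3n$. For the others let

$$q_i=\lfloor(t_i-1)/15\rfloor\ge t_i/30.$$

Each of them has as a minor the complete graph on $3q_i$ vertices or the $3q_i\times(15q_i+1)$ grid. Lemmas (2.1), (2.2), (2.3), and (4.1) show that $\mu(\prod\det X_i)\le3L$ for independent symmetric matrices $X_i$ of order $3q_i$. Now substitute

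$$X_i=\begin{bmatrix}I&[U_i\ V_i]\\ [U_i\ V_i]^T&Z_i\end{bmatrix}.$$

The product becomes $\det(Z-C(y))$ with $C$ as in Lemma (3.3), and hence $\sum q_i^\omega\le18L+n+1$. The result follows because $L\ge n$. ■

For the square grid, Theorem (4.3) gives $cn^{\omega/2}$, while nested dissection needs $O(n^{\tau/2})$ operations for any $\tau>\omega$ (Lipton, Rose, and Tarjan [1979]). In particular, a step algorithm of cost $n^{1+o(1)}$ for five-point matrices exists if and only if $\omega=2$. A band of half-width $b$, with $1\le b<n$, contains $\lfloor n/(b+1)\rfloor$ disjoint cliques of order $b+1$. The bound is then of order $nb^{\omega-1}$, against $O(nb^{\tau-1})$ for block elimination.

We now show that the same agreement holds for irregular patterns. The ordering is a form of nested dissection in which each separator is adapted to the piece being cut.

ALGORITHM(4.4). *To eliminate a connected set $X$ of vertices:*

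```
1) Choose a smallest S_X ⊆ X such that each component of X − S_X
   has at most |X|/2 vertices;
2) Eliminate the components of X − S_X recursively;
3) Eliminate S_X as one block pivot.
```

The analysis uses three known facts. A graph of treewidth $w$ has a separator as in step 1 with at most $w+1$ vertices (Robertson and Seymour [1986]). If the graph excludes a fixed minor $G_0$, then it has a square grid minor whose side is at least a positive constant times $w$ (Demaine and Hajiaghayi [2008]). It also has at most $\kappa$ edges per vertex (Mader [1967]). Both constants depend only on $G_0$.

THEOREM(4.5). *Fix a graph $G_0$ and $\tau\in(\omega,3]$. Let $G$ be connected, with $n\ge2$ vertices and no minor $G_0$. Then Algorithm* (4.4) *factors a positive definite matrix with pattern $G$, and solves a system with it, in $O(\Gamma_\tau(G)\log^4n)$ arithmetic operations.*

*Proof.* Call the sets $X$ in the recursion *pieces*. They form $l\le1+\log_2n$ levels. Pieces on one level are disjoint, and each has a grid minor whose side is at least a constant times $|S_X|$. Hence on each level

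$$\sum_X|S_X|^\tau=O(\Gamma_\tau(G)). \tag{4.6}$$

Let $\partial X$ be the set of neighbors of $X$ outside $X$. Step 3 works on a dense matrix indexed by $S_X\cup\partial X$, and passes an update indexed by $\partial X$ to the parent. The pivot is positive definite, so it can be inverted by the block recursion of Strassen [1969]. The work for $X$, including its share of the solve, is thus $O(|S_X|^\tau+|\partial X|^\tau)$.

For an ancestor $Y$ of $X$, let $d(X,Y)=|\partial X\cap S_Y|$. Every vertex of $\partial X$ lies in the separator of an ancestor, so

$$|\partial X|^\tau\le l^{\tau-1}\sum_Yd(X,Y)^\tau.$$

Fix $Y$ and consider its descendants $X$ on one level. Contract each of those with $d(X,Y)\ge2\kappa$ to a vertex. Together with $S_Y$ they span a bipartite minor of $G$. If it has $e$ edges then it has at most $|S_Y|+e/(2\kappa)$ vertices, and therefore $e\le2\kappa|S_Y|$. There are at most $|Y|$ other descendants on the level, so

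$$\sum_Xd(X,Y)^\tau\le(2\kappa)^\tau\big(|S_Y|^\tau+|Y|\big).$$

Sum this over all $Y$ on one level, and use (4.6) and $n\le\Gamma_\tau(G)$. Each pair of levels contributes $O(\Gamma_\tau(G))$, and the total work is $O(l^{\tau+1}\Gamma_\tau(G))$. ■

Since $\Gamma_\tau(G)\le n^{\tau-\omega}\Gamma_\omega(G)$, the last two theorems combine as follows.

THEOREM(4.7). *For every graph $G_0$ and every $\delta>0$ there is a constant $K$ with this property. If $G$ is connected, has no minor $G_0$, and admits a step algorithm of cost $L$, then a block Cholesky factorization and solve for the pattern $G$ can be carried out in at most $Kn^\delta L$ arithmetic operations.*

## 5. Three-dimensional grids.

If $\omega=2$, Theorem (4.3) gives only a linear bound for grids. In this section we use Lemma (3.4) instead. The plan is to build a Schur complement whose entries are close to monomials. The number of solutions of a system of monomial equations is a determinant of exponents, and we arrange for this determinant to be large.

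Let $t\ge4$ be a power of 4, let $\mathcal I=\{0,\dots,t-1\}$, and let $\rho$ be the permutation of $\mathcal I$ that reverses the $\log_2t$ binary digits. Consider the network with vertices $(p,l)$, where $p\in\mathcal I^2$ and $0\le l\le t$. Whenever $l<t$, $e\in\{0,1\}^2$, and $p+e\in\mathcal I^2$, there is an arc from $(p,l)$ to $(p+e,l+1)$ with weight

$$y_{p,l}\,\eta^{\rho(l)(e_1+e_2)}. \tag{5.1}$$

The $t^3$ numbers $y_{p,l}$ are variables, and $\eta>0$ is a constant to be chosen later.

We select $\sqrt t$ *terminals* in each row $p_2=\text{const}$ of $\mathcal I^2$. In the rows with $p_2<t/2$ they are taken from the points with $p_1<t/2$ and are called *sources*. In the other rows they are taken from the points with $p_1\ge t/2$ and are called *sinks*. There are $N=t^3/4$ pairs of a source $a$ and a sink $b$.

Let $u=b-a$. A path from $(a,0)$ to $(b,t)$ is determined by the $u_i$ times at which it increases coordinate $i$, for $i=1,2$. The product of its weights has the lowest power of $\eta$ precisely when these are the times $l$ with $\rho(l)<u_i$. Denote this unique path by $\pi(a,b)$, and identify it with its $t$ vertices on the levels $l<t$. Its two planar projections are digital segments of the kind studied by Chun, Korman, Nöllenburg, and Tokuyama [2009] and by Christ, Pálvölgyi, and Stojaković [2012].

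Let $A$ be the $N\times t^3$ incidence matrix of these paths and vertices. The use of large minors in lower bounds goes back to Morgenstern [1973], and the trace argument below follows Chazelle and Lvov [2001].

LEMMA(5.2). *There is a constant $c>0$ such that, for large $t$ and a suitable choice of terminals, $A$ has a square submatrix $A'$ with $\log|\det A'|\ge ct^3\log t$.*

*Proof.* Consider paths $\pi$ and $\pi'$ with displacements $u$ and $u'$, and let $\delta=\|u-u'\|_\infty$. If $\delta=0$ then the paths are translates of each other, and so are equal or disjoint. We claim that otherwise

$$|\pi\cap\pi'|\le4t/\delta. \tag{5.3}$$

We may assume that $u_i-u_i'=\delta$. The difference of the $i$th coordinates of the two paths is nondecreasing in $l$, and it increases whenever $u_i'\le\rho(l)<u_i$. This range of $\delta$ integers contains an aligned dyadic block of some length $2^j\ge\delta/4$. The preimage of the block under $\rho$ is a residue class modulo $t/2^j$. Hence the difference vanishes on at most $t/2^j$ levels, which proves (5.3).

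Now choose the terminals of each row uniformly and independently of the other rows. Condition on the endpoints of $\pi$ being chosen. Any other source is then chosen with probability at most $2/\sqrt t$, and independently the same is true of any other sink.

For each $\delta\ge1$ there are at most $8\delta$ displacements $u'$. The paths with displacement $u'$ are disjoint, so their intersections with $\pi$ have total size at most $t$. At most two of them share an endpoint with $\pi$. By (5.3), the conditional expectation of $\sum|\pi\cap\pi'|^2$ over the chosen paths $\pi'$ is at most

$$t^2+\sum_{\delta=1}^t8\delta\left(\frac4t\cdot t\cdot\frac{4t}\delta+2\cdot\frac2{\sqrt t}\cdot\frac{16t^2}{\delta^2}\right)\le c_0t^2$$

for an absolute constant $c_0$. Thus some choice of terminals gives

$$\operatorname{tr}(AA^T)=Nt,\qquad\operatorname{tr}\big((AA^T)^2\big)\le c_0Nt^2.$$

Let $q$ be the number of eigenvalues of $AA^T$ that are at least $t/2$. Their sum is at least $Nt/2$, so the Cauchy-Schwarz inequality yields $q\ge N/(4c_0)$.

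By the Cauchy-Binet formula, the sum of the squares of the minors of $A$ of order $q$ is the $q$th elementary symmetric function of the eigenvalues of $AA^T$. This sum is therefore at least $(t/2)^q$. There are at most $4^{t^3}$ such minors, so one of them has modulus at least $(t/2)^{q/2}2^{-t^3}$. ■

We next express the network as a symmetric matrix. Let $M$ be indexed by the vertices, with unit diagonal, and with entry $(v',v)$ equal to minus the weight of the arc from $v$ to $v'$. Then $\det M=1$, and the entries of $M^{-1}$ are sums over paths of products of weights.

Let $U$ and $V$ have a row for each vertex and a column for each terminal. For each source $a$ put a one in position $((a,0),a)$ of $U$, and for each sink $b$ put a one in position $((b,t),b)$ of $V$. All other entries are zero. For a full symmetric matrix $Z$ indexed by the terminals,

$$\det\begin{bmatrix}0&M&U\\ M^T&0&V\\ U^T&V^T&Z\end{bmatrix}=\pm\det(Z-C(y)),\qquad C=V^TM^{-1}U+U^TM^{-T}V. \tag{5.4}$$

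The matrix on the left is affine in $(y,Z)$. Let $H$ be its graph. The dense block has order $t^{3/2}$, so $H$ has only $O(t^3)$ edges. The following stronger statement is proved in the appendix.

LEMMA(5.5). *There is an absolute constant $c_1$ such that $H$ is a minor of the cubic grid of side $c_1t$.*

THEOREM(5.6). *There is an absolute constant $c>0$ such that every step algorithm for the seven-point pattern on the $k\times k\times k$ grid has cost at least $cn\log n$, where $n=k^3$.*

*Proof.* Let $L$ be the cost. Since $L\ge n$, we may assume that $k$ is large. Let $t$ be the largest power of 4 with $c_1t\le k$, and choose the terminals and $A'$ by Lemma (5.2). Lemmas (2.1), (2.2), (2.3), and (5.5), together with (5.4), show that for every $\eta>0$

$$\mu\big(\det(Z-C(y))\big)\le3L.$$

Define the linear map $\Lambda(y,Z)$ as follows. It has the component $y_v$ for each column $v$ of $A$ that is not in $A'$. For each row $(a,b)$ of $A'$ it has the component $\eta^{-w}z_{ba}$, where $\eta^w$ is the power carried by $\pi(a,b)$. There are $t^3$ components in all.

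The entry $C_{ba}(y)$ is the sum over all paths from $(a,0)$ to $(b,t)$, and thus

$$\lim_{\eta\to0}\eta^{-w}C_{ba}(y)=\prod_{v\in\pi(a,b)}y_v.$$

Set every component of $\Lambda(y,C(y))$ equal to one. In the limit, the variables outside $A'$ equal one and the rest satisfy a square monomial system with exponent matrix $A'$. The Smith normal form shows that this system has $|\det A'|$ solutions in nonzero complex numbers, all with nonsingular Jacobian. These solutions persist for small $\eta>0$.

For such an $\eta$, Lemma (3.4) gives $|\det A'|\le2^{9L}$. The theorem now follows from Lemma (5.2) and $t>k/(4c_1)$. ■

In particular, no multigrid or preconditioned iteration in this model can have linear cost per cycle, setup included, and contract the energy norm uniformly on all positive definite seven-point matrices. This remains true if the contraction factor is allowed to approach one arbitrarily fast with $n$.

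## 6. Concluding remarks.

On a connected planar pattern, a rational algorithm that guarantees (1.2) for all data must pay essentially the price of a sparse factorization, whether or not it forms one. We have not shown that one factorization suffices for (1.1). Theorem (4.5) bounds the cost of a factorization and a solve, and a method that enforces $\|s\|=O(\Delta)$ or treats indefinite $B$ may need several.

Our bounds depend on the absence of a limit on the condition number. They do not rule out a method that is cheap on well conditioned data and whose cost grows with the condition number. On the other hand, sign conditions on $B$ do not help. The open set in the proof of Lemma (2.1) can be chosen so that all off-diagonal entries in the pattern are negative, and so Theorems (4.3) and (5.6) hold even for algorithms that need only succeed on symmetric M-matrices. Daitch and Spielman [2008] solve such systems approximately in nearly linear time, with a logarithmic dependence on the condition number. In our model that dependence cannot be removed altogether unless $\omega=2$.

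Three questions remain open. We do not know whether the bounds survive when square roots are admitted at unit cost. We have no superlinear bound for the five-point pattern that is independent of $\omega$. Finally, for the cubic grid the clique of terminals and Theorem (4.3) give the further bound $cn^{\omega/2}$,, but nested dissection has exponent $2\omega/3$, and it is unclear whether factorization is optimal in three dimensions.

## Appendix.

Here we prove Lemma (5.5). We first assign to each vertex of $H$ a connected subset of the grid $\{0,\dots,t\}^3$, in such a way that adjacent vertices receive intersecting sets and no grid point lies in more than 20 sets.

Each network vertex $v=(p,l)$ occurs twice in $H$. Assign to both copies the grid points in $v+\{0,1\}^3$. This accounts for the edges that come from $M$, and uses each point at most 16 times.

Let $r=\sqrt t$, and number the terminals in each row from $0$ to $r-1$. To the terminal $p$ with number $a$ in row $b$ assign the union of the full grid lines

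$$(p_1,b,*),\qquad(b,a,*),\qquad(*,b,ar+j),\qquad(b,*,jr+a),\qquad0\le j<r,$$

where $*$ marks the coordinate that varies. The first line meets all lines of the third kind, and the second meets all lines of the fourth kind. The last two kinds meet when $j=a$, so the union is connected.

The first line contains $(p,0)$ and $(p,t)$, which accounts for the edges that come from $U$ and $V$. The sets of two terminals with labels $(a,b)$ and $(a',b')$ meet at $(b',b,ar+a')$, which accounts for $Z$. Each point lies on at most one line of each kind, and the bound of 20 follows.

It remains to make the sets disjoint. Consider a solid cube with 400 marked points on each face, one for each ordered pair of 20 indices, placed identically on opposite faces. On the three forward faces give the point $(i,j)$ to index $i$, and on the three backward faces give it to index $j$. Join the points of each index by a tree, and join every two trees by a path. This fixed finite graph can be drawn without crossings in the interior of the cube, with the marked points in their prescribed positions, and the drawing can be followed on a sufficiently fine lattice.

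We thus obtain a lattice cube of constant side that contains 20 disjoint connected sets. These sets are pairwise adjacent, and each is adjacent to all 20 sets in any copy of the cube placed against one of its faces.

Replace every point of $\{0,\dots,t\}^3$ by such a cube, and give a different one of its sets to each vertex of $H$ that uses the point. The union of the sets given to a vertex is connected. Different vertices receive disjoint unions, and adjacent vertices receive adjacent unions. Hence $H$ is a minor of a cubic grid of side $O(t)$. ■

## REFERENCES

R. Andrews [2022], *On matrix multiplication and polynomial identity testing*, arXiv:2208.01078.

M. Bafna and N. Vyas [2021], *Optimal fine-grained hardness of approximation of linear equations*, arXiv:2106.13210.

W. Baur and V. Strassen [1983], *The complexity of partial derivatives*, Theoret. Comput. Sci., 22, pp. 317–330.

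M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth [2020], *The gradient complexity of linear regression*, Proc. 33rd Conference on Learning Theory.

P. Bürgisser [2004], *The complexity of factors of multivariate polynomials*, Found. Comput. Math., 4, pp. 369–396.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi [1997], *Algebraic Complexity Theory*, Springer-Verlag, Berlin.

P. Bürgisser, M. Karpinski, and T. Lickteig [1991], *Some computational problems in linear algebra as hard as matrix multiplication*, Comput. Complexity, 1, pp. 131–155.

Y. Carmon and J. C. Duchi [2018], *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, Advances in Neural Information Processing Systems 31.

B. Chazelle and A. Lvov [2001], *A trace bound for the hereditary discrepancy*, Discrete Comput. Geom., 26, pp. 221–231.

X. Chen [2026], *Deterministic verification and computation of real matrix products have the same arithmetic exponent*, arXiv:2611.34814.

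T. Christ, D. Pálvölgyi, and M. Stojaković [2012], *Consistent digital line segments*, Discrete Comput. Geom., 47, pp. 691–710.

J. Chun, M. Korman, M. Nöllenburg, and T. Tokuyama [2009], *Consistent digital rays*, Discrete Comput. Geom., 42, pp. 359–378.

S. I. Daitch and D. A. Spielman [2008], *Faster approximate lossy generalized flow via interior point algorithms*, Proc. 40th ACM Symposium on Theory of Computing.

E. D. Demaine and M. Hajiaghayi [2008], *Linearity of grid minors in treewidth with applications through bidimensionality*, Combinatorica, 28, pp. 19–36.

J. Demmel [2013], *An arithmetic complexity lower bound for computing rational functions, with applications to linear algebra*, Report UCB/EECS-2013-126, University of California, Berkeley.

M. Dereziński, E. N. Epperly, and R. A. Meyer [2026], *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

A. George [1973], *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10, pp. 345–363.

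N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint [1999], *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9, pp. 504–525.

E. Hazan and T. Koren [2016], *A linear-time algorithm for trust region problems*, Math. Program., 158, pp. 363–381.

A. J. Hoffman, M. S. Martin, and D. J. Rose [1973], *Complexity bounds for regular finite difference and finite element grids*, SIAM J. Numer. Anal., 10, pp. 364–369.

D. E. Knuth [1998], *The Art of Computer Programming, Volume 3: Sorting and Searching*, 2nd ed., Addison-Wesley, Reading, MA.

R. Kyng and P. Zhang [2017], *Hardness results for structured linear systems*, arXiv:1705.02944.

T. Lickteig [1990], *On semialgebraic decision complexity*, Report TR-90-052, International Computer Science Institute, Berkeley.

R. J. Lipton, D. J. Rose, and R. E. Tarjan [1979], *Generalized nested dissection*, SIAM J. Numer. Anal., 16, pp. 346–358.

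W. Mader [1967], *Homomorphieeigenschaften und mittlere Kantendichte von Graphen*, Math. Ann., 174, pp. 265–268.

J. J. Moré and D. C. Sorensen [1983], *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4, pp. 553–572.

J. Morgenstern [1973], *Note on a lower bound of the linear complexity of the fast Fourier transform*, J. ACM, 20, pp. 305–306.

OpenAI [2026], *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math.

N. Robertson and P. D. Seymour [1986], *Graph minors. II. Algorithmic aspects of tree-width*, J. Algorithms, 7, pp. 309–322.

A. Schönhage [1981], *Partial and total matrix multiplication*, SIAM J. Comput., 10, pp. 434–455.

T. Steihaug [1983], *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20, pp. 626–637.

V. Strassen [1969], *Gaussian elimination is not optimal*, Numer. Math., 13, pp. 354–356.

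——— [1973], *Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten*, Numer. Math., 20, pp. 238–251.
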